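\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Convergence and Consistency for Feature Selection with Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature Selection with Annealing (FSA) fits a sparse linear or logistic model by alternating gradient steps with the deletion of small coefficients. Its main theorem, due to Barbu, She, Ding and Gramajo, asserts descent, convergence to a local optimum, and consistency under a slow enough schedule. In this paper we derive all three parts from one elementary inequality. The proof is self-contained and needs no surrogate function, singular value decomposition or limit theory for the maximum likelihood estimator. It also makes the schedule explicit: after $1/\eta$ steps of size $\eta$, variables may be deleted at any pace. Read literally, two assertions of the original theorem are false. Local optimality can fail if a surviving coefficient tends to zero, and logistic consistency can fail if a row of the design is as large as the square root of the sample size. We give counterexamples to both and prove the theorem with these two points corrected.
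\end{abstract}

\section{Introduction}

Deleting variables during training is a cheap way to obtain a sparse model. The FSA algorithm \cite{fsa} does this according to a schedule, and Theorem 2.1 of \cite{fsa} supports it with three guarantees.
\begin{itemize}
\item \textbf{Descent.} From some iteration on, the loss never increases.
\item \textbf{Convergence.} The coefficients have a locally optimal limit, even with more variables than observations.
\item \textbf{Consistency.} With a slow enough schedule and a growing sample, the true variables survive and the estimation error vanishes.
\end{itemize}

The original proof treats these by three separate methods. For consistency it follows the iterates to the maximum likelihood estimator (MLE), and appeals to the asymptotic normality of that estimator. The MLE changes when variables are deleted, so the argument must be repeated on the smaller model.

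In this paper we measure the distance to the true parameter instead. This target does not move, and deleting an irrelevant variable can only bring the iterate closer to it. A single induction then covers the whole run. The effect of a gradient step is controlled by a standard inequality with a free reference point, and the three guarantees correspond to three choices of that point: the previous iterate, a minimizer, and the true parameter.

\subsection{Some Related Works}

\noindent{\bf The original proof.} The closest work is the supplement of \cite{fsa}, which contains the only earlier proof of the theorem known to us. We keep its idea of postponing deletion until the relevant coefficients stand out. The simplifications are as follows.
\begin{enumerate}
\item Descent is obtained there from a surrogate function and the optimality of quantile thresholding. Here it is one substitution.
\item Convergence is obtained there from a singular value decomposition, a contraction in transformed coordinates, and quoted results on Landweber's iteration and the existence of the logistic MLE. Here one monotonicity argument covers both losses and every rank.
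\item Consistency is obtained there from the convergence result and the central limit theorem for the MLE, applied in two stages. Here it is independent of the convergence result, and the only probabilistic tool is Markov's inequality.
\end{enumerate}

\noindent{\bf Thresholding and pruning methods.} Error bounds are known for online FSA \cite{online} and for the related slow kill algorithm \cite{slowkill}. They rest on conditions of restricted isometry type, which the theorem considered here does not assume. Support recovery by magnitude pruning is studied in \cite{imp} for linear models trained to convergence between deletions. The reduction of a thresholding method to a convex one after its support settles is also used in \cite{paradeal}.

\noindent{\bf Convexity arguments.} Our tools are classical, and we prove what we use. Lemma~\ref{lem} is a special case of \cite[Lemma 2.3]{fista}, and deducing convergence from it is the usual Fej\'er monotonicity argument \cite[Ch.~10]{beck}. The inequality is applied with reference points other than minimizers in \cite{ji,paik}, to bound the risk of early stopping. Bounding a convex loss on a small sphere is standard in likelihood theory \cite{fk}. The control of the logistic Hessian follows \cite{bach}, and the distinction between full and incomplete support in optimality conditions appears in \cite{be}. Our contribution is the induction that carries the inequality through the deletions, together with the treatment of the cases where the original statement fails.

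\section{The Feature Selection with Annealing Algorithm}

Let $X\in\RR^{N\times M}$ be a nonzero deterministic design with rows $x_i^T$, and let $\beta^*$ be the true parameter. The responses $y_i$ are independent. In regression they are $\mathcal N(x_i^T\beta^*,\sigma^2)$ with $\sigma>0$. In classification they are Bernoulli with mean $\mu(x_i^T\beta^*)$, where $\mu(t)=1/(1+\exp(-t))$. The problem is
\begin{equation}\label{problem}
\min_{\|\beta\|_0\le k}F(\beta),
\end{equation}
where $\|\beta\|_0$ counts the nonzero entries and
\begin{align*}
\text{Regression: }\quad &F(\beta)=\tfrac12\sum_i (y_i-x_i^T\beta)^2,\\
\text{Classification: }\quad &F(\beta)=\sum_i\big\{\ln(1+\exp(x_i^T\beta))-y_ix_i^T\beta\big\}.
\end{align*}
Both losses are nonnegative, with Hessian
\begin{equation}\label{hess}
\nabla^2F(\beta)=\sum_i w(x_i^T\beta)\,x_ix_i^T,
\end{equation}
where $w=1$ in regression and $w=\mu(1-\mu)\le 1/4$ in classification. We write $\|\cdot\|$ for the Euclidean and spectral norms.

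\subsection{Basic Algorithm Description}

For an index set $S$, let $\RR^S$ be the subspace of vectors in $\RR^M$ that vanish outside $S$, and let $P_S$ be the orthogonal projection onto it. A \emph{schedule} is a sequence of integers $M\ge M_1\ge M_2\ge\cdots$ that is eventually equal to $k$. FSA starts from $\beta^{(0)}=0$ and $S_0=\{1,\dots,M\}$, and for $e=1,2,\dots$ computes
\begin{align*}
\gamma^{(e)}&=\beta^{(e-1)}-\eta P_{S_{e-1}}\nabla F(\beta^{(e-1)}),\\
S_e&=\text{the $M_e$ indices $j\in S_{e-1}$ with largest $|\gamma^{(e)}_j|$},\\
\beta^{(e)}&=P_{S_e}\gamma^{(e)}.
\end{align*}
Ties are broken arbitrarily. This is Algorithm 1 of \cite{fsa}, with zeros in the places of the deleted variables. The sets $S_e$ are nested, so they eventually equal a set $S$ of $k$ \emph{surviving} variables.

\subsection{Convergence and Consistency Theorem}

The \emph{overlap condition} of \cite{fsa} excludes complete and quasicomplete separation by any $k$ variables. We use it in the following form: no $b$ with $\|b\|_0\le k$ and $Xb\ne0$ satisfies $(2y_i-1)x_i^Tb\ge0$ for all $i$. Let $S^*=\{j:\beta_j^*\ne0\}$.

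\begin{theorem}\label{thm}
Let $0<\eta<1/\|X\|^2$ in regression and $0<\eta<4/\|X\|^2$ in classification.

(i) For every schedule, $F(\beta^{(e)})$ is eventually nonincreasing and has a limit.

(ii) In regression, and in classification under the overlap condition, $\beta^{(e)}$ converges to a minimizer $\bar\beta$ of $F$ over $\RR^S$. The limit is a local minimizer of \eqref{problem} if and only if $\|\bar\beta\|_0=k$ or $\nabla F(\bar\beta)=0$. In regression this holds almost surely, for every design.

(iii) Fix $M$, $\beta^*$ and $k\ge\|\beta^*\|_0$, and let $N\to\infty$, with $X$, $\eta$ and the schedule depending on $N$. Suppose that $\nabla^2F(\beta^*)/N$ has a positive definite limit. In classification suppose also that
\begin{equation}\label{rows}
\max_i\|x_i\|=o(\sqrt N).
\end{equation}
Take any schedule with $M_e=M$ for $e<1/\eta$. Then
\[
\sup_{e\ge1/\eta}\|\beta^{(e)}-\beta^*\|\to0\quad\text{in probability},
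\]
and with probability tending to one, $\beta_j^{(e)}\ne0$ for all $j\in S^*$ and all $e\ge1/\eta$.
\end{theorem}

The proof follows the references. Parts (i) and (ii) allow any rank, including $k>N$. Part (iii) names a whole class of schedules, where \cite{fsa} asserts that one exists. The statement also corrects the original in two places, and Section~\ref{sec:ex} shows that both need correction.

\noindent{\bf Local optimality.} In \cite{fsa} the limit is called locally optimal without qualification. The argument there arrives at optimality over the surviving variables, which (ii) gives with no added hypothesis. Optimality among all nearby $k$-sparse vectors can fail, and (ii) says exactly when.

\noindent{\bf Large rows.} Condition \eqref{rows} is not stated in \cite{fsa}. The proof there takes the usual asymptotics of the logistic MLE for granted, but they do not follow from convergence of the information matrix. If one prefers to assume those asymptotics, the original conclusion follows without \eqref{rows}; see the remark after the proof. Regression needs no extra condition.

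\section{Examples}\label{sec:ex}

\noindent{\bf A limit that is not a local minimizer.} Let $M=3$ and $M_e=k=2$ for all $e$. Take each of the rows $(2,0,0)$, $(2,2,0)$, $(0,0,1)$ three times, with responses $1,1,0$. For either loss,
\[
F(\beta)=f(2\beta_1)+f(2\beta_1+2\beta_2)+f(\beta_3),
\]
where $f$ is strictly convex with minimizer $t_0=2/3$ in regression and $t_0=\ln2$ in classification. The vector $\gamma^{(1)}$ is a positive multiple of $(4,2,1)$. Hence $S=\{1,2\}$ and $\bar\beta=(t_0/2,0,0)$. But the feasible points $(t_0/2,0,t)$ with $0<t\le t_0$ have smaller loss. In classification these labels satisfy the overlap condition and have positive probability under every $\beta^*$.

\noindent{\bf Inconsistency without \eqref{rows}.} Consider classification with $M=k=2$, so that there is only one schedule, and let $\beta^*=(1,1)^T$. Fix $a>0$ and take
\[
x_1^T=a\sqrt N\,(1,1),\qquad x_2^T=a\sqrt N\,(1,-1),\qquad x_i^T=(1,0)\quad(i\ge3).
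\]
The hypotheses of the original part (iii) hold, because
\[
\frac{\nabla^2F(\beta^*)}{N}\to
w(1)\begin{pmatrix}1&0\\0&0\end{pmatrix}
+\frac{a^2}{4}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succ0 .
\]
The event $y_1=y_2=1$ has probability tending to $1/2$. On this event $F$ is even in $\beta_2$, so $\beta_2^{(e)}=0$ for every $e$ and every $\eta$. Thus estimation and selection both fail, and \eqref{rows} cannot be relaxed to $O(\sqrt N)$. The overlap condition is no remedy, since it holds on this event whenever $y_3,\dots,y_N$ are not all equal.

\section{Conclusion and Future Work}

The guarantees for FSA follow from one inequality for a gradient step and the fact that deleting an irrelevant variable does not increase the estimation error. The waiting time $1/\eta$ was chosen for simplicity and is conservative. The argument does not cover schedules that delete variables from the first iteration, such as the one recommended for practice in \cite{fsa}. It would be useful to describe the designs for which those schedules are consistent.

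\begin{thebibliography}{12}
\bibitem{fsa} A.~Barbu, Y.~She, L.~Ding and G.~Gramajo. Feature selection with annealing for computer vision and big data learning. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 39(2):272--286, 2017. arXiv:1310.2880.
\bibitem{online} L.~Sun, M.~Wang, S.~Zhu and A.~Barbu. A novel framework for online supervised learning with feature selection. arXiv:1803.11521.
\bibitem{slowkill} Y.~She, J.~Shen and A.~Barbu. Slow kill for big data learning. arXiv:2305.01726.
\bibitem{imp} B.~Elesedy, V.~Kanade and Y.~W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243.
\bibitem{paradeal} A.~Deng and R.~Mazumder. ParaDeAl: parallel descent algorithms for sparse statistics. arXiv:2611.03529.
\bibitem{fista} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.
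\bibitem{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{ji} Z.~Ji, J.~D. Li and M.~Telgarsky. Early-stopped neural networks are consistent. arXiv:2106.05932.
\bibitem{paik} S.~Paik, K.~Zhou, M.~Telgarsky and R.~J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
\bibitem{fk} L.~Fahrmeir and H.~Kaufmann. Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Ann. Statist.}, 13(1):342--368, 1985.
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4:384--414, 2010.
\bibitem{be} A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23(3):1480--1509, 2013.
\end{thebibliography}

\section*{Convergence and Consistency Proofs}

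\begin{lemma}\label{lem}
Let $A$ be an index set, $\beta,z\in\RR^A$, and $\gamma=\beta-\eta P_A\nabla F(\beta)$. Then
\begin{equation}\label{key}
\|\gamma-z\|^2+2\eta\,\{F(\gamma)-F(z)\}\le\|\beta-z\|^2 .
\end{equation}
\end{lemma}

{\em Proof.} By \eqref{hess} and the bound on $\eta$, we have $0\preceq\nabla^2F\preceq I/\eta$. With $g=P_A\nabla F(\beta)$, Taylor's formula gives
\[
F(\gamma)\le F(\beta)-\tfrac\eta2\|g\|^2,\qquad F(z)\ge F(\beta)-g^T(\beta-z).
\]
Hence $2\eta\{F(\gamma)-F(z)\}\le2\eta g^T(\beta-z)-\eta^2\|g\|^2=\|\beta-z\|^2-\|\gamma-z\|^2$. $\Box$

\medskip
\textbf{Part (i):} For large $e$ we have $S_{e-1}=S_e=S$, so \eqref{key} holds with $\beta=\beta^{(e-1)}$, $\gamma=\beta^{(e)}$ and any $z\in\RR^S$. The choice $z=\beta^{(e-1)}$ gives $F(\beta^{(e)})\le F(\beta^{(e-1)})$. The limit exists because $F\ge0$.

\medskip
\textbf{Part (ii):} {\em Convergence.} On $\RR^S$ the loss is a continuous function of $v=X\beta\in X\RR^S$. It attains its minimum because it tends to infinity with $\|v\|$. This is clear in regression. In classification,
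\[
F=\sum_i\ln\big(1+\exp((1-2y_i)v_i)\big)\ge\max_i\,(1-2y_i)v_i .
\]
By overlap the maximum is positive on the compact unit sphere of $X\RR^S$, so it is at least a positive multiple of $\|v\|$.

Now let $z$ in \eqref{key} be any minimizer over $\RR^S$. For large $e$, the quantity $\|\beta^{(e)}-z\|^2$ falls at step $e$ by at least $2\eta\{F(\beta^{(e)})-F(z)\}\ge0$. So the iterates are bounded and $F(\beta^{(e)})\to F(z)$. They therefore have a cluster point $\bar\beta$ that is itself a minimizer. Taking $z=\bar\beta$, the distance $\|\beta^{(e)}-\bar\beta\|$ is eventually nonincreasing and tends to zero along a subsequence. Hence $\beta^{(e)}\to\bar\beta$.

{\em Local optimality.} If $\|\bar\beta\|_0=k$, every $k$-sparse vector near $\bar\beta$ lies in $\RR^S$, so $\bar\beta$ is a local minimizer. If $\nabla F(\bar\beta)=0$, it is a global one. If neither holds, a small change in one coordinate lowers $F$ and respects the constraint.

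{\em The exception has probability zero in regression.} There are finitely many possible sequences $(S_e)$. Prescribe one of them in place of the selection rule. The convergence argument still applies, and $\gamma^{(e)}$ and $\bar\beta$ become linear functions of $y$. For a nonzero column $j$ of $X$, put $\alpha=\gamma^{(e)}$ if $j$ is deleted at step $e$, and $\alpha=\bar\beta$ if $j$ survives. We claim that the linear form $y\mapsto\alpha_j$ is nonzero. Let $u$ be the $j$th unit vector and take $y=Xu$, so that $F(u)=0<F(0)$. Deleting other variables does not increase the distance to $u$, so iterating \eqref{key} with $z=u$ gives
\[
\|\alpha-u\|^2+2\eta F(\alpha)\le1,\qquad\text{that is,}\qquad 2\alpha_j\ge\|\alpha\|^2+2\eta F(\alpha).
\]
The right side is positive whether or not $\alpha=0$, which proves the claim.

Almost surely none of these finitely many forms vanishes at the Gaussian vector $y$. On that event, suppose that the actual run has $\bar\beta_j=0$ for some $j\in S$. Then column $j$ is zero, so its coefficient was zero throughout. As $j$ survived, every deleted variable had coefficient zero when deleted, so its column is zero too. Thus $\bar\beta$ minimizes $F$ over $\RR^M$, and $\nabla F(\bar\beta)=0$.

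\medskip
\textbf{Part (iii):} Choose $r=r_N\to0$ with $Nr^2\to\infty$. In classification also require $r\max_i\|x_i\|\le1$, which \eqref{rows} permits. We first show that, with probability tending to one,
\begin{equation}\label{gap}
F(\beta)-F(\beta^*)\ge\tfrac12\|\beta^*\|^2\qquad\text{whenever }\|\beta-\beta^*\|\ge r .
\end{equation}

Put $H=\nabla^2F(\beta^*)$. In regression $w$ is constant, and in classification $|(\ln w)'|=|1-2\mu|\le1$. So on the ball $\|\beta-\beta^*\|\le r$, each weight in \eqref{hess} is at least a third of its value at $\beta^*$. On this ball we thus have $\nabla^2F\succeq H/3\succeq4cNI$, for a constant $c>0$ and all large $N$.

The gradient $g=\nabla F(\beta^*)=\sum_i(\mathbb Ey_i-y_i)x_i$ has mean zero and covariance $\sigma^2H$ or $H$, so $\mathbb E\|g\|^2=O(N)$. By Markov's inequality, $\|g\|\le cNr$ with probability $1-O(1/(Nr^2))$. In that case Taylor's formula gives, on the sphere $\|\beta-\beta^*\|=r$,
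\[
F(\beta)-F(\beta^*)\ge2cNr^2-r\|g\|\ge cNr^2 .
\]
By convexity the bound $cNr^2$ persists outside the sphere. Since $Nr^2\to\infty$, this proves \eqref{gap}.

Now assume \eqref{gap}, and let $N$ be so large that $|\beta_j^*|>2r$ for all $j\in S^*$. We prove by induction that
\begin{equation}\label{ind}
S^*\subseteq S_e\qquad\text{and}\qquad
\|\beta^{(e)}-\beta^*\|^2\le d_e:=\max\{r^2,\ (1-\eta e)\|\beta^*\|^2\}.
\end{equation}
This is true for $e=0$. Suppose it is true for $e-1$.

{\em The gradient step.} Either $\|\gamma^{(e)}-\beta^*\|\le r$, or \eqref{gap} and \eqref{key} with $z=\beta^*\in\RR^{S_{e-1}}$ give
\[
\|\gamma^{(e)}-\beta^*\|^2\le d_{e-1}-\eta\|\beta^*\|^2 .
\]
In both cases $\|\gamma^{(e)}-\beta^*\|^2\le d_e$.

{\em The deletion step.} If $e<1/\eta$, nothing is deleted. Otherwise $d_e=r^2$, so $|\gamma_j^{(e)}|>r$ for $j\in S^*$ and $|\gamma_j^{(e)}|\le r$ for $j\notin S^*$. Since $M_e\ge k\ge|S^*|$, all of $S^*$ is kept. Setting coordinates outside $S^*$ to zero does not increase the distance to $\beta^*$, and \eqref{ind} follows.

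For every $e\ge1/\eta$ we conclude that $\|\beta^{(e)}-\beta^*\|\le r$, and hence that $|\beta_j^{(e)}|>r$ for $j\in S^*$. Since $r\to0$, the theorem is proved. $\Box$

\medskip
\noindent{\bf Remark.} Suppose that in classification \eqref{rows} is replaced by what the original proof uses: for each $A\supseteq S^*$ of size $k$ or $M$, a unique minimizer $\hat\beta_A$ of $F$ over $\RR^A$ exists with probability tending to one, and is consistent. Then the conclusions of (iii) hold for $e\ge E$, for some deterministic $E=E(N)$ and the schedule that drops from $M$ to $k$ at step $E$.

Indeed, by the convergence argument in Part (ii), descent without deletions tends to the full MLE whenever that exists uniquely. There are finitely many label vectors, so one $E$ brings $\gamma^{(E)}$ within $1/N$ of it in all such cases. Hence $\gamma^{(E)}$ is consistent. As in the deletion step, $A=S_E$ contains $S^*$ with probability tending to one, and $\beta^{(E)}$ is consistent. Finally, \eqref{key} with $z=\hat\beta_A$ gives
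\[
\sup_{e\ge E}\|\beta^{(e)}-\beta^*\|\le\|\beta^{(E)}-\beta^*\|+2\|\hat\beta_A-\beta^*\|.
\]
The right side tends to zero in probability, because there are finitely many sets $A$. This yields both conclusions.

\end{document}
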